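\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathcal D}
\newcommand{\LH}{\mathcal L(H)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Exponential stabilization of conservative systems\\
by constant controls of either sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider control-affine systems on a separable real Hilbert space whose
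drift generates a semigroup of isometries. For bounded linear control
operators, we characterize the drifts for which stabilization by a constant
control requires a sign condition. For these drifts we prove a lower bound on
the closed-loop semigroup. For every other drift we construct a control
operator that is exponentially stabilizing for all small nonzero constants,
positive or negative. We also show that a positive nondecreasing function
$\rho(|\lambda|)$ is a lower bound for the decay rate at every nonzero gain
$\lambda$, in some such bilinear system, if and only if
$\int_0^\infty\rho(\lambda)\lambda^{-2}d\lambda<\infty$. Finally, every
nonzero drift admits a nonlinear Lipschitz control operator for which all
nonzero constants are stabilizing.
\end{abstract}

\section{Introduction}

Let $H\neq\{0\}$ be a separable real Hilbert space, and consider the system
\begin{equation}\label{sys}
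\frac{dz(t)}{dt}=Az(t)+v(t)Bz(t),\qquad z(0)=z_0 .
\end{equation}
Throughout the paper, $A$ generates a $C_0$-semigroup of \emph{isometries}
$S_0(t)$, the control $v$ is real, and $B:H\to H$ is Lipschitz with $B(0)=0$.
The system is bilinear when $B\in\LH$. We write $S_\lambda(t)z_0$ for the mild
solution under the constant control $v=-\lambda$. The gain $\lambda$ is
\emph{stabilizing} if there are $M,\sigma>0$ such that
$\|S_\lambda(t)z_0\|\le Me^{-\sigma t}\|z_0\|$ for all $z_0\in H$ and $t\ge0$.

Since the work of Ball and Slemrod \cite{BS}, stabilization of \eqref{sys} has
been studied by observing $B$ along the free motion. Set
\[
Q_T(y)=\int_0^T\ip{BS_0(t)y}{S_0(t)y}\,dt .
\]
Ouzahra \cite[Section III]{Ou} proved that all small positive gains are
stabilizing if, for some $T,\delta>0$,
\begin{equation}\label{suff}
Q_T(y)\ge\delta\|y\|^2,\qquad\forall y\in H .
\end{equation}
He also obtained the necessary condition that, for some $T,\delta>0$,
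\begin{equation}\label{nec}
\int_0^T\|BS_0(t)y\|\,dt\ge\delta\|y\|,\qquad\forall y\in H .
\end{equation}
For $B=B^*\ge0$ the two conditions agree, and their equivalence with stability
goes back to Haraux \cite{Ha}. Sufficient conditions for indefinite damping
were given in \cite{FZ,LLR}, and compact perturbations were ruled out in
\cite{GGZ}. Later work treats Banach spaces and unbounded control operators
\cite{AEO,EO,Ou26}, and independence of the positive gain for nonnegative
unbounded damping \cite{MV}.

Condition \eqref{suff} distinguishes $B$ from $-B$, whereas \eqref{nec} does
not. One cannot expect \eqref{suff} itself to be necessary, as the example
$A=0$, $B=\left(\begin{smallmatrix}1&4\\0&4\end{smallmatrix}\right)$ of
\cite{Ou} shows.\footnote{Here $\ip{Bz}{z}\ge0$. The example therefore also
shows that the necessity of \eqref{suff} stated in \cite[Section III.iii]{Ou}
needs a further hypothesis, such as $B=B^*$. We do not use that statement.}
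Still, a sign condition is necessary for finite-dimensional bilinear systems.
Liouville's formula gives $\det S_\lambda(t)=e^{-\lambda t\tr B}$, so every
stabilizing gain has the sign of $\tr B$. For damped waves, the mean of the
damping plays the part of the trace \cite{CZ,Sj}.

Our aim is to determine when a sign condition can be added to \eqref{nec}. For
bilinear systems the answer is a dichotomy, governed by a doubling property of
$A$ (Definition \ref{def}).
\begin{itemize}
\item If $A$ lacks the property, then for each $B\in\LH$ there is $m\in\R$
such that $\|S_\lambda(t)\|\ge e^{-m\lambda t}$ for all real $\lambda$. All
stabilizing gains then have the same sign. This covers skew-adjoint drifts
with compact resolvent and subexponential eigenvalue counting function.
\item If $A$ has the property, then for some $B\in\LH$ every gain with
$0<|\lambda|\le1$ is stabilizing. For another $B\in\LH$, a positive gain is
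stabilizing although $Q_T(y)\le-\|y\|^2$ for all $y$ and all large $T$.
\end{itemize}
For the transport equation considered in \cite{Ou}, we give an explicit
bounded, nonlocal $B$ for which \emph{every} nonzero gain is stabilizing. We
also find the optimal rates for bilinear systems with this behaviour, and we
settle the question of sign for Lipschitz $B$.

Stabilization with unknown control direction is usually achieved by adaptive
gains \cite{Nu} or by an oscillating input. In the latter method, due to
Scheinker and Krsti\'c \cite{SK}, averaging produces the square of the unknown
coefficient. A square appears here too, but the closed loop is autonomous and,
except in Section \ref{s:nl}, linear. The dichotomy is modelled on the
alternative between amenability and paradoxical decompositions (see
\cite{BW}). The constructions use the classical failure of the trace on
commutators in infinite dimension \cite{Hal,Cu}. To our knowledge, the
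characterization and the examples below are new.

Section \ref{s:low} proves the lower bound and Section \ref{s:con} its
converse. Section \ref{s:rate} concerns decay rates, and Section \ref{s:nl}
nonlinear control operators. Applications are collected in Section
\ref{s:app}.

\section{A signed necessary condition}\label{s:low}

The operator $A$ is skew-symmetric, and mild solutions with $v=-\lambda$
satisfy the energy identity
\begin{equation}\label{energy}
\frac{d}{dt}\|z\|^2=-2\lambda\ip{Bz}{z}.
\end{equation}
For $B\in\LH$, the decay rate is
$\sigma(\lambda)=-\lim_{t\to\infty}t^{-1}\ln\|S_\lambda(t)\|$. We have
$\|S_\lambda(t)\|\ge e^{-\sigma(\lambda)t}$ and
$|\sigma(\lambda)|\le|\lambda|\,\|B\|$. The gain $\lambda$ is stabilizing
exactly when $\sigma(\lambda)>0$.

Linear operators are extended to the complexification $H_\C$, which leaves
their norms unchanged. When $S_0$ is unitary, let $E$ be the spectral measure
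of $-iA$ and put $n(I)=\rank E(I)\in\{0,1,\dots,\infty\}$. Let $\Sigma$ be the
essential spectrum of $-iA$, that is, the set of points all of whose
neighbourhoods $I$ have $n(I)=\infty$. For an interval $I$, write
$I^\ell=\{\omega:\operatorname{dist}(\omega,I)\le\ell\}$.

\begin{df}\label{def}
We say that $A$ has the \emph{doubling property} if either $S_0$ is not
unitary, or $S_0$ is unitary and there is $\ell\ge1$ such that:
\begin{itemize}
\item[(D1)] $n(I^\ell)\ge2n(I)$ for every bounded interval $I$;
\item[(D2)] for every $\omega\in\Sigma$ there is $\omega'\in\Sigma$ with
$1/\ell\le|\omega-\omega'|\le\ell$.
\end{itemize}
\end{df}

Both conditions persist when $\ell$ increases. Condition (D2) is vacuous if
$A$ has compact resolvent. Our first result shows that the consequence of
Liouville's formula survives whenever the doubling property fails.

\begin{thm}\label{t:low}
Suppose that $A$ does not have the doubling property, and let $B\in\LH$. Then
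there is $m\in\R$ such that
\begin{equation}\label{low}
\|S_\lambda(t)\|\ge e^{-m\lambda t},\qquad\forall\lambda\in\R,\ \forall t\ge0 .
\end{equation}
Moreover, for all $\lambda,T>0$,
\begin{equation}\label{signed}
\sup_{\|y\|=1}Q_T(y)\ge mT\ge\frac{\sigma(\lambda)}{\lambda}\,T .
\end{equation}
\end{thm}

The proof compares the closed loop with its truncation to a band of
frequencies.

\begin{lem}\label{l:trunc}
Let $S_0$ be unitary, let $B\in\LH$, let $J$ be a bounded interval and let
$k\ge1$. Put $P=E(J)$, $F=E(J^k\setminus J)$ and
$Z_\lambda(t)=e^{t(AP-\lambda PBP)}P$. Then
\begin{equation}\label{trunc}
Z_\lambda(t)=S_\lambda(t)P+\lambda\int_0^tS_\lambda(t-s)FBZ_\lambda(s)\,ds+O(1/k)
\end{equation}
in operator norm, with a constant depending only on $\lambda$, $t$ and $\|B\|$.
\end{lem}

\begin{proof}
Let $J$ have centre $\omega$ and half-length $a$. Put $R=I-P-F$ and
$\Lambda=A-i\omega$. Then $\|\Lambda P\|\le a$, and on the range of $R$ the
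operator $\Lambda$ has an inverse of norm at most $1/(a+k)$. We use the usual
series solution of Sylvester's equation,
\[
Y=\sum_{j\ge0}\Lambda^{-j-1}RBP(\Lambda P)^j .
\]
This operator maps into $\D(A)$ and satisfies $Y=YP$, $\|Y\|\le\|B\|/k$ and
$AY-YAP=RBP$. Consequently, in the strong sense,
\[
\frac{d}{ds}\Big[S_\lambda(t-s)(P+\lambda Y)Z_\lambda(s)\Big]
=S_\lambda(t-s)\big[\lambda FB+\lambda^2(BY-YB)\big]Z_\lambda(s).
\]
Integrate over $[0,t]$. Since $S_\lambda(s)$ and $Z_\lambda(s)$ have norm at
most $e^{|\lambda|\|B\|s}$, every term containing $Y$ is $O(1/k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:low}]
The semigroup is unitary, and one of (D1), (D2) fails for every $\ell$.

\emph{Case 1: (D1) fails for every $\ell$.} For each integer $k\ge1$ there is
an interval $I$ with $n(I^{k^2})<2n(I)$. In particular $0<n(I)<\infty$. The
$k$ increments $n(I^{(j+1)k})-n(I^{jk})$, $0\le j<k$, have sum less than
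$n(I)$. Hence one of the intervals $J=I^{jk}$ satisfies
\[
0<d:=\rank P<\infty,\qquad\rank F\le d/k .
\]
Put $m_k=d^{-1}\operatorname{Re}\tr(PBP)$, so that $|m_k|\le\|B\|$. On the
range of $P$, the arithmetic-geometric mean inequality for singular values and
Liouville's formula give
\[
d^{-1/2}\|Z_\lambda(t)\|_{\rm HS}\ge|\det Z_\lambda(t)|^{1/d}=e^{-m_k\lambda t}.
\]
Now take Hilbert--Schmidt norms in \eqref{trunc}. The remainder has rank at
most $d$, and the integrand has rank at most $\rank F$. Thus
\begin{equation}\label{hs}
e^{-m_k\lambda t}\le\|S_\lambda(t)\|+O\big(\sqrt{\rank F/d}\,\big)+O(1/k).
\end{equation}
Any limit point $m$ of $(m_k)$ satisfies \eqref{low}.

\emph{Case 2: (D2) fails for every $\ell$.} For each $k\ge1$ there is
$\omega\in\Sigma$ such that the compact set
$\{\omega':1/(2k)\le|\omega'-\omega|\le2k\}$ does not meet $\Sigma$. Take
$J=[\omega-1/k,\omega+1/k]$. Then $P$ has infinite rank and $F$ has finite
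rank, so the integral in \eqref{trunc} is compact. As
$\|(A-i\omega)P\|\le1/k$, we get
\[
S_\lambda(t)P=e^{i\omega t}e^{-\lambda tPBP}P+\text{compact}+O(1/k).
\]
For $\mu<0<\lambda$ it follows that, for some real $\theta$,
\[
S_\lambda(t/\lambda)\,S_\mu(t/|\mu|)\,P=e^{i\theta}P+\text{compact}+O(1/k).
\]
A compact perturbation of $e^{i\theta}P$ has norm at least $1$. Letting
$k\to\infty$ gives $\|S_\lambda(t/\lambda)\|\,\|S_\mu(t/|\mu|)\|\ge1$. Letting
$t\to\infty$ then gives $\sigma(\lambda)/\lambda\le\sigma(\mu)/\mu$. With
$m=\sup_{\lambda>0}\sigma(\lambda)/\lambda$, we obtain
$\sigma(\lambda)\le m\lambda$ for all real $\lambda$. This proves \eqref{low}.

Finally, \eqref{energy} and the variation of constants formula give
$\|S_\mu(T)y\|^2=1-2\mu Q_T(y)+O(\mu^2)$, uniformly for $\|y\|=1$. Comparison
with \eqref{low} as $\mu\uparrow0$ yields the first inequality of
\eqref{signed}. The second follows directly from \eqref{low}.
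\end{proof}

\begin{rem}\label{r:growth}
If $A$ is skew-adjoint with compact resolvent, iterating (D1) gives
$n([-r,r])\ge c\,2^{r/\ell}$ for large $r$, with $c>0$. Theorem \ref{t:low}
therefore applies whenever the eigenvalue counting function is subexponential.
No gap condition on $A$ and no symmetry of $B$ are needed.
\end{rem}

\section{Stabilization by gains of either sign}\label{s:con}

We now show that the hypothesis of Theorem \ref{t:low} cannot be weakened.

\begin{thm}\label{t:con}
Suppose that $A$ has the doubling property. Then there are $B\in\LH$ and
$M,c,C>0$ such that
\begin{equation}\label{both}
\|S_\lambda(t)\|\le Me^{-c\lambda^2t}\quad(|\lambda|\le1,\ t\ge0),
\qquad|Q_T(y)|\le C\|y\|^2\quad(T>0,\ y\in H).
\end{equation}
\end{thm}

Since $C$ does not depend on $T$, the damping has mean zero along every free
trajectory. The proof occupies the next three subsections.

\subsection{A second-order criterion}

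Call a bounded operator $W$ \emph{regular} if $W$ and $W^*$ map $\D(A)$ into
itself and their commutators with $A$ extend to bounded operators.

\begin{lem}\label{l:second}
Let $W\in\LH$ be regular and put $G=W^*W-WW^*$. Suppose that, for some
$T,\delta>0$,
\begin{equation}\label{obsG}
\int_0^T\ip{GS_0(t)y}{S_0(t)y}\,dt\ge\delta\|y\|^2,\qquad\forall y\in H .
\end{equation}
Then some $B\in\LH$ satisfies \eqref{both}.
\end{lem}

\begin{proof}
Put $X=W+W^*$, $K=W-W^*$, $\Gamma=XA-AX$ and $B=\Gamma+K$. For $z\in\D(A)$,
\[
\ip{Kz}{z}=0,\qquad\ip{\Gamma z}{z}=2\ip{Xz}{Az},\qquad\ip{Xz}{Kz}=\ip{Gz}{z}.
\]
Along $z=S_\lambda(t)z_0$ with $z_0\in\D(A)$, we therefore have
\begin{align*}
\tfrac{d}{dt}\|z\|^2&=-2\lambda\ip{\Gamma z}{z},\\
\tfrac{d}{dt}\ip{Xz}{z}&=\ip{\Gamma z}{z}-2\lambda\ip{Xz}{\Gamma z}-2\lambda\ip{Gz}{z},\\
\tfrac{d}{dt}\|Xz\|^2&=2\ip{Xz}{\Gamma z}-2\lambda\ip{Xz}{XBz}.
\end{align*}
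The second identity with $\lambda=0$ shows that $|Q_t(y)|\le2\|X\|\,\|y\|^2$
for all $t$. Next, set
\[
\mathcal E(z)=\|z\|^2+2\lambda\ip{Xz}{z}+2\lambda^2\|Xz\|^2 .
\]
For small $|\lambda|$ we have $\frac12\|z\|^2\le\mathcal E(z)\le2\|z\|^2$. The
three identities combine to give
\[
\tfrac{d}{dt}\mathcal E(z)=-4\lambda^2\ip{Gz}{z}-4\lambda^3\ip{Xz}{XBz}.
\]
On $[0,T]$ we have $\|S_\lambda(t)-S_0(t)\|=O(|\lambda|)$. By \eqref{obsG},
there is $\lambda_0>0$ such that, for $|\lambda|\le\lambda_0$,
\[
\mathcal E(z(T))\le\mathcal E(z_0)-2\delta\lambda^2\|z_0\|^2
\le(1-\delta\lambda^2)\,\mathcal E(z_0).
\]
This extends to all $z_0$ by density. Iterating it and replacing $B$ by
$\lambda_0B$ gives \eqref{both}.
\end{proof}

Thus it is enough to find a regular operator whose self-commutator satisfies
Ouzahra's condition \eqref{suff}.

\subsection{Unitary groups}

Assume (D1) and (D2), and let $\eta=1/(4\ell)$. Divide $\R$ into the cells
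\[
c_0=[-\tfrac\eta2,\tfrac\eta2],\qquad
c_k=\big((k-\tfrac12)\eta,(k+\tfrac12)\eta\big],\qquad c_{-k}=-c_k\qquad(k\ge1).
\]
Put $E_k=E(c_k)$, $H_k=E_kH_\C$ and $n_k=\dim H_k$. Since $A$ is real, complex
conjugation maps $H_k$ onto $H_{-k}$.

\begin{lem}\label{l:cells}
There are an integer $L$ and a map $p:\Z\to\Z\setminus\{0\}$ such that, for
all $k$,
\[
|p(k)-k|\le L,\qquad|p(k)+p(-k)|\ge2,\qquad n_{p(k)}\ge(4L+2)\,n_k .
\]
\end{lem}

\begin{proof}
Fix an integer $r>\ell/\eta$. By (D1),
\begin{equation}\label{double}
\sum_{|j-k|\le a+r}n_j\ge2\sum_{|j-k|\le a}n_j\qquad(k\in\Z,\ a=0,1,\dots).
\end{equation}
Choose an integer $s\ge1$ so large that $R=(s+2)r$ and $L=6R$ satisfy
$2^s\ge(2R+1)(4L+2)$. For each $k\ge0$, we first find integers $p_k,q_k$
within $2R$ of $k$ such that
\begin{equation}\label{pq}
|p_k-q_k|\ge2,\qquad\min(n_{p_k},n_{q_k})\ge(4L+2)\,n_k .
\end{equation}

Suppose that $n_j=\infty$ for some $j$ with $|j-k|\le R$. The closure of $c_j$
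then contains a point $\omega\in\Sigma$. The point $\omega'$ given by (D2)
lies in the closure of a cell $c_{j'}$ with $n_{j'}=\infty$. We have
$3\le|j-j'|\le r+1\le R$, so we may take $p_k=j$ and $q_k=j'$.

Otherwise, $n_j$ is finite for all $j$ with $|j-k|\le R$. By \eqref{double},
the sum of the $n_j$ over each of the two sets
\[
\{j:|j-k|\le sr\},\qquad\{j:(s+1)r<|j-k|\le R\}
\]
is at least $2^sn_k$. Each set has at most $2R+1$ elements. Taking for $p_k$
and $q_k$ indices that maximize $n_j$ on these two sets gives \eqref{pq}.

If one of $p_k,q_k$ is zero, replace it by the negative of the other. This
preserves \eqref{pq}. It can only occur when $k\le2R$, so the new index is
within $6R$ of $k$. Now set $p(k)=p_k$ for $k\ge0$ and $p(-k)=-q_k$ for
$k\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:con} when $S_0$ is unitary]
For each $d\ge1$, at most $4L+2$ indices $k$ satisfy $|p(k)|=d$. By Lemma
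\ref{l:cells}, we can choose mutually orthogonal closed subspaces
$F_k\subset H_{|p(k)|}$, $k\in\Z$, with $\dim F_k=n_k$. They lie in
$\bigoplus_{d\ge1}H_d$, so they are also orthogonal to all the conjugate
subspaces $\overline{F_j}$.

Let $U$ map $H_k$ isometrically onto $F_k$ if $p(k)>0$, and onto
$\overline{F_k}$ if $p(k)<0$. Put $\bar Uz=\overline{U\bar z}$. Then $U$ and
$\bar U$ are linear isometries of $H_\C$ with orthogonal ranges, and
\begin{equation}\label{ranges}
UH_k\subset H_{p(k)},\qquad\bar UH_k\subset H_{-p(-k)} .
\end{equation}
The operator $W=U+\bar U$ commutes with conjugation, so it defines an element
of $\LH$.

We first check that $W$ is regular. Let $A_0$ equal $i\eta k$ on $H_k$, so that
$A-A_0$ is bounded. Write $U=\sum_{|j|\le L}U_j$, where $U_j$ agrees with $U$
on those $H_k$ with $p(k)-k=j$ and vanishes on the others. Then
$e^{tA_0}U_j=e^{i\eta jt}U_je^{tA_0}$. Differentiating this identity and its
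adjoint shows that $U_j$ is regular. Hence $U$, $\bar U$ and $W$ are regular.

It remains to prove \eqref{obsG}. Since $W/\sqrt2$ is an isometry, we have
$0\le G\le2I$. Since $UU^*+\bar U\bar U^*\le I$, the free solution
$y(t)=S_0(t)y$ satisfies
\begin{equation}\label{cross}
\ip{Gy(t)}{y(t)}\ge\|y\|^2-2\operatorname{Re}\sum_k\ip{E_kU^*y(t)}{E_k\bar U^*y(t)} .
\end{equation}
The sum of the absolute values of the terms is at most $\|y\|^2$.

Let $\phi\ge0$ be a Fej\'er kernel on $\R$, of integral $1$, whose Fourier
transform vanishes for $|\xi|\ge\eta$. By \eqref{ranges}, the two vectors in
the $k$th term of \eqref{cross} depend only on $E_{p(k)}y(t)$ and
$E_{-p(-k)}y(t)$, respectively. The corresponding cells are at distance at
least $\eta$. By the spectral theorem, this term is a bounded pointwise limit
of linear combinations of exponentials $e^{i\xi t}$ with $|\xi|\ge\eta$. Its
integral against $\phi$ is thus zero, and
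\[
\int_\R\phi(t)\ip{Gy(t)}{y(t)}\,dt\ge\|y\|^2 .
\]
Choose $T$ with $\int_{|t|>T/2}\phi\le1/4$. Using $0\le G\le2I$, we obtain
\[
\|\phi\|_\infty\int_{-T/2}^{T/2}\ip{Gy(t)}{y(t)}\,dt\ge\tfrac12\|y\|^2 .
\]
A translation in time gives \eqref{obsG}, and Lemma \ref{l:second} applies.
\end{proof}

\subsection{Non-unitary semigroups}

\begin{proof}[Proof of Theorem \ref{t:con} when $S_0$ is not unitary]
By Cooper's theorem \cite{Co}, we may write
$H=H_u\oplus L^2(0,\infty;\mathcal N)$ with $\mathcal N\neq\{0\}$, where $S_0$
is unitary on $H_u$ and is the right translation on the second summand. This
also holds over $\R$, since it follows from the Wold decomposition of the
cogenerator. On the second summand, $A=-\partial_x$ with domain
$H^1_0(0,\infty;\mathcal N)$.

Round the spectrum of $-iA|_{H_u}$ symmetrically to $2\pi\Z$. This gives a real
skew-adjoint operator $A_0$ on $H_u$ with $A|_{H_u}-A_0$ bounded. The space
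$H_u$ is an orthogonal sum of at most countably many lines, on which $A_0=0$,
and planes, on which $e^{tA_0}$ is a rotation with angular speed in
$\{2\pi,4\pi,\dots\}$. Number them by $j=0,1,\dots$, and choose a unit vector
$e_j$ in the $j$th one. Put $e_j=0$ for unused indices. Fix a unit vector
$\nu\in\mathcal N$.

For $y=(u,f)\in H$, define $W_1y,W_2y\in L^2(0,\infty;\mathcal N)$ by
\begin{align*}
(W_1y)(2j+x)&=\sin(\pi x)f(j+x),&(W_1y)(2j+1+x)&=0,\\
(W_2y)(2j+x)&=0,&(W_2y)(2j+1+x)&=\sin(\pi x)\ip{u}{e^{xA_0}e_j}\,\nu,
\end{align*}
where $j\ge0$ and $0<x<1$. We have $(W_1^*y)(j+x)=\sin(\pi x)f(2j+x)$. The sine
vanishes at both endpoints, so the product rule shows that $W_1$ is regular.
It also shows that $W_2$ maps $\D(A_0)$ into $H_0^1$, with $AW_2-W_2A_0$
bounded. As $A$ is skew-symmetric and $A_0$ is skew-adjoint, duality shows that
$W_2^*$ maps $H_0^1$ into $\D(A_0)$, with $A_0W_2^*-W_2^*A$ bounded. Thus
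$W=W_1+\frac12W_2$ is regular.

Since $W_1^*W_2=0$ and $W_1W_2^*=0$,
\[
G=(W_1^*W_1-W_1W_1^*)+\tfrac14(W_2^*W_2-W_2W_2^*).
\]
The first bracket multiplies $f$ by the $2$-periodic function equal to $0$ on
$(0,1)$ and to $\sin^2\pi x$ on $(1,2)$. Its integral over a period is $1/2$.
Moreover, $\int_0^1\sin^2(\pi x)\cos^2(2\pi kx-\theta)\,dx=1/4$ for all
integers $k\ge1$ and all $\theta$. Hence
$\frac14\|u\|^2\le\|W_2y\|^2\le\frac12\|u\|^2$, and so
$\|W_2^*y\|^2\le\frac12\|f\|^2$. It follows that
\[
\int_0^2\ip{GS_0(t)y}{S_0(t)y}\,dt
\ge\tfrac12\|f\|^2+\tfrac18\|u\|^2-\tfrac14\|f\|^2\ge\tfrac18\|y\|^2 .
\]
Lemma \ref{l:second} completes the proof.
\end{proof}

\subsection{The characterization}

Combining the two theorems, we obtain the following result.

\begin{cor}\label{c:main}
The following statements are equivalent.
\begin{enumerate}
\item The drift $A$ does not have the doubling property.
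\item For every $B\in\LH$, all stabilizing gains have the same sign.
\item For every $B\in\LH$ with a positive stabilizing gain, and every $T>0$,
there is $y\in H$ with $Q_T(y)>0$.
\end{enumerate}
If they fail, there is $B\in\LH$ for which the gain $1$ is stabilizing and
$Q_T(y)\le-\|y\|^2$ for all $y$ and all large $T$.
\end{cor}

\begin{proof}
By Theorem \ref{t:low}, statement 1 implies 2 and 3. If 1 fails, the operator
$B$ of Theorem \ref{t:con} contradicts 2. For the operator $B-\frac c2I$, the
closed loop with gain $1$ has norm at most $Me^{-ct/2}$, whereas
$Q_T(y)\le(C-cT/2)\|y\|^2$. This contradicts 3 and proves the last assertion.
\end{proof}

\begin{rem}
\begin{enumerate}
\item Condition (D2) cannot be omitted. The drift $A=0$ on an
infinite-dimensional space satisfies (D1) but not (D2).
\item If $S_0$ is unitary and $B=B^*$, then $S_\lambda(t)^*S_{-\lambda}(t)=I$.
Opposite gains cannot then both stabilize, so the skew part $K$ in Lemma
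\ref{l:second} is essential.
\end{enumerate}
\end{rem}

\section{Optimal decay rates}\label{s:rate}

Under \eqref{suff}, the rate obtained in \cite{Ou} is of order $\lambda$ as
$\lambda\downarrow0$. The next theorem determines which rates are possible
when all nonzero gains are to be stabilizing.

\begin{thm}\label{t:rate}
1) Let $B\in\LH$, and suppose that $\sigma(\lambda)\ge0$ for all
$\lambda\in\R$. Then
\begin{equation}\label{bode}
\int_\R\frac{\sigma(\lambda)}{\lambda^2}\,d\lambda\le2\pi\|B\| .
\end{equation}
2) Let $S_0$ be the right translation group on $H=L^2(\R;\mathcal N)$, with
$\dim\mathcal N=\infty$. Let $\rho:(0,\infty)\to(0,\infty)$ be nondecreasing,
with $I_\rho:=\int_0^\infty\rho(\lambda)\lambda^{-2}d\lambda<\infty$. Then
there is $B\in\LH$ such that
\[
\sigma(\lambda)\ge\rho(|\lambda|)\quad\forall\lambda\neq0,\qquad\|B\|\le C_0I_\rho,
\]
where $C_0$ is an absolute constant.
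\end{thm}

For the second part, let $V_0,V_1$ be isometries of a real Hilbert space with
$V_0V_0^*+V_1V_1^*=I$, as in \cite{Cu}. Let $\beta$ be the $4$-periodic
function equal to
\begin{equation}\label{beta}
-V_0,\quad V_0^*,\quad-V_1,\quad V_1^*\qquad\text{on}\qquad[0,1),\ [1,2),\ [2,3),\ [3,4),
\end{equation}
respectively. The propagator of $u'=-s\beta(x)u$ across $[0,4]$ is
$N(s)=M_1(s)M_0(s)$, where $M_i(s)=e^{-sV_i^*}e^{sV_i}$.

\begin{lem}\label{l:N}
We have $\|N(s)\|\le1$ for all real $s$. There is an absolute constant $s_0>0$
such that $\|N(s)\|\le e^{-s^2/4}$ for $|s|\le s_0$.
\end{lem}

\begin{proof}
Extend $V_i$ to a unitary operator $V$ on a larger space. For $u,w$ in the
original space,
\[
\ip{M_i(s)u}{w}=\ip{e^{sV}u}{e^{-sV}w}=\ip{e^{s(V-V^*)}u}{w}.
\]
Since $e^{s(V-V^*)}$ is unitary, $\|M_i(s)\|\le1$. (This is the usual
factorization of a Toeplitz operator, here with a unimodular symbol.)
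Expanding the exponentials gives
\[
M_i(s)^*M_i(s)=I-s^2(I-V_iV_i^*)+O(|s|^3).
\]
Hence $N(s)^*N(s)=(1-s^2)I+O(|s|^3)$, with an absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
1) Allow complex gains $\zeta$ on $H_\C$, and put $b=\|B\|$. The energy
identity still gives $|\sigma(\zeta)|\le b|\zeta|$. The map
$\zeta\mapsto S_\zeta(1)$ is entire, and $-\sigma(\zeta)$ is the logarithm of
its spectral radius. By Vesentini's theorem, the logarithm of the spectral
radius of a holomorphic operator function is subharmonic
\cite[Section 6.4]{Ra}. Thus
\[
h(\zeta)=-\sigma(\zeta)-b\operatorname{Im}\zeta
\]
is subharmonic on $\C$. It is $O(|\zeta|)$, and it is nonpositive on the real
axis and on the positive imaginary axis. The Phragm\'en--Lindel\"of principle,
applied in two quadrants, gives $h\le0$ on the upper half-plane. There $h$ is
therefore dominated by the Poisson integral of its boundary values:
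\[
-2by\le h(iy)\le-\frac y\pi\int_\R\frac{\sigma(\lambda)}{\lambda^2+y^2}\,d\lambda,\qquad y>0 .
\]
Divide by $y$ and let $y\downarrow0$. Monotone convergence gives \eqref{bode}.

2) Identify $\mathcal N$ with $\ell^2$ of the countable set of finitely
supported sequences $(k_j)_{j\in\Z}$ of nonnegative integers. Let $V_i^{(j)}$
act on basis vectors by replacing $k_j$ with $2k_j+i$. Define $\beta_j$ by
\eqref{beta}, using $V_0^{(j)}$ and $V_1^{(j)}$. For $j\ne j'$, all values of
$\beta_j$ commute with all values of $\beta_{j'}$. Put
\[
\tau_j=\frac{s_0^2}{64\rho(2^j)},\qquad a_j=\frac{s_02^{-j}}{\tau_j},\qquad
(Bz)(x)=\sum_{j\in\Z}a_j\beta_j(x/\tau_j)\,z(x).
\]
Monotonicity gives $\sum_j2^{-j}\rho(2^j)\le2I_\rho$. Hence
$\|B\|\le\sum_ja_j\le128I_\rho/s_0$.

Let $\Phi_j$ be the propagator of $u'=-\lambda a_j\beta_j(x/\tau_j)u$.
Integrating along characteristics and using commutativity, we obtain the
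norm-convergent product
\[
(S_\lambda(t)z_0)(x+t)=\prod_j\Phi_j(x+t,x)\,z_0(x).
\]
The interval $[x,x+t]$ contains at least $t/(4\tau_j)-2$ complete periods
$[4k\tau_j,4(k+1)\tau_j]$. What remains has length at most $\min(t,8\tau_j)$.
Each complete period contributes a factor $N(s_02^{-j}\lambda)$ to $\Phi_j$,
and this factor is a contraction by Lemma \ref{l:N}. For the index $j_0$ with
$2^{j_0-1}<|\lambda|\le2^{j_0}$, its norm is at most $e^{-s_0^2/16}$.
Therefore
\[
\ln\|S_\lambda(t)\|\le-\rho(2^{j_0})\,t+\frac{s_0^2}{8}
+|\lambda|\sum_ja_j\min(t,8\tau_j).
\]
The last sum is $o(t)$ as $t\to\infty$, by dominated convergence. Thus
$\sigma(\lambda)\ge\rho(2^{j_0})\ge\rho(|\lambda|)$.
\end{proof}

\begin{rem}
Let $\alpha\ge0$. A bilinear system with isometric free motion and
\[
\sigma(\lambda)\ge\frac{c\,|\lambda|}{(1+\alpha+|\ln|\lambda||)^{\alpha}}
\qquad\forall\lambda\neq0,
\]
for some $c>0$, exists if and only if $\alpha>1$. In particular, the rate can
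tend to infinity both as $\lambda\to+\infty$ and as $\lambda\to-\infty$. These
statements concern the asymptotic rate. The prefactor in the exponential
estimate may depend on $\lambda$.
\end{rem}

\section{Nonlinear control operators}\label{s:nl}

Conditions \eqref{suff} and \eqref{nec} are stated in \cite{Ou} for Lipschitz
operators. In this larger class, only the zero drift forces a sign.

\begin{thm}\label{t:nl}
If $A\neq0$, there are a Lipschitz map $B$ with $B(0)=0$ and constants $M,c>0$
such that
\[
\|S_\lambda(t)z_0\|\le Me^{2|\lambda|}\exp\Big(-\frac{c\lambda^2t}{1+\lambda^2}\Big)\|z_0\|,
\qquad\forall\lambda\in\R,\ t\ge0,\ z_0\in H,
\]
and $|Q_T(y)|\le2\|y\|^2$ for all $T$ and $y$. If $A=0$, no Lipschitz map $B$
has stabilizing gains of both signs.
\end{thm}

\begin{proof}
If $A=0$ and $\mu<0<\lambda$, then $S_\lambda(t/\lambda)\circ S_\mu(t/|\mu|)$
is the identity. This proves the last assertion.

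Let $A\ne0$. Since $\D(A^2)$ is a core, it contains a unit vector $e$ with
$f=Ae\neq0$. Note that $\ip ef=0$ and $\ip{e}{Af}=-\|f\|^2$. Define $B(0)=0$
and
\[
Bz=\|z\|\,e-\frac{\ip{z}{e+f}}{\|z\|}\,z\qquad(z\ne0).
\]
This map is continuous and has bounded derivative away from $0$, so it is
Lipschitz. We have $\ip{Bz}{z}=-\|z\|\ip zf$. Hence
$Q_T(y)=\|y\|\ip{S_0(T)y-y}{e}$, which gives the bound on $Q_T$.

Let $z_0\neq0$. By \eqref{energy}, the solution never vanishes. Put
\[
u=z/\|z\|,\qquad p=\ip ue,\qquad q=\ip uf,\qquad r=\|u-pe\|=\sqrt{1-p^2}.
\]
For $g\in\D(A)$, the mild solution satisfies
$\frac{d}{dt}\ip zg=-\ip{z}{Ag}-\lambda\ip{Bz}{g}$. Taking $g=e$ and $g=f$, and
using \eqref{energy}, we find
\[
\tfrac{d}{dt}\ln\|z\|=\lambda q,\qquad\dot p=-q-\lambda r^2,\qquad
\dot q=-\ip{u}{Af}+\lambda pq .
\]
In particular,
\begin{equation}\label{log}
\tfrac{d}{dt}\big(\ln\|z\|+\lambda p\big)=-\lambda^2r^2 .
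\end{equation}
We have $|q|\le\|f\|r$ and $\big|\ip{u}{Af}+p\|f\|^2\big|\le\|Af\|r$. Hence,
with constants depending only on $\|f\|$ and $\|Af\|$,
\[
\tfrac{d}{dt}(pq)\ge\|f\|^2-C_1(1+|\lambda|)\,r
\ge\tfrac12\|f\|^2-C_2(1+\lambda^2)\,r^2 .
\]
As $|pq|\le\|f\|$, integration gives
$C_2(1+\lambda^2)\int_0^tr^2\,ds\ge\frac12\|f\|^2t-2\|f\|$. Insert this in the
integral of \eqref{log} and use $|p|\le1$ to obtain the estimate.
\end{proof}

\section{Applications}\label{s:app}

\begin{ex}[Transport equation]
On $H=L^2(0,\infty)$, consider the system of \cite[Section VI]{Ou}:
\[
z_t=-z_x+v(t)Bz,\qquad z(0,t)=0 .
\]
We construct $B\in\LH$, of norm $1$, for which \emph{every nonzero constant
control is exponentially stabilizing}.

Identify $z$ with the $\ell^2$-valued function $\mathbf z(x)=(z(j+x))_{j\ge0}$
on $(0,1)$. On the standard basis of $\ell^2$, let $V_ie_j=e_{2j+i}$, and
define $\beta$ by \eqref{beta}. Set
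\[
(B\mathbf z)(x)=\beta(2^{k+2}x)\,\mathbf z(x)\qquad\text{for }2^{-k}\le x<2^{1-k},\ k\ge1 .
\]
The closed loop is a transport equation on $(0,1)$ with boundary condition
$\mathbf z(0,t)=\Theta\mathbf z(1,t)$, where $\Theta$ is the isometry
$e_j\mapsto e_{j+1}$. The propagator across $(0,1)$ is the norm-convergent
ordered product of the operators $N(2^{-k-2}\lambda)$, $k\ge1$. By Lemma
\ref{l:N}, all of them are contractions. If $\lambda\neq0$, those with large
$k$ have norm less than $1$. The product thus has norm $\gamma_\lambda<1$.

A characteristic of duration $t$ consists of at least $t-2$ complete crossings
of $(0,1)$ and at most two incomplete ones, separated by applications of
$\Theta$. Hence
\[
\|S_\lambda(t)\|\le e^{2|\lambda|}\gamma_\lambda^{\,t-2},\qquad\forall\lambda\neq0 .
\]
\end{ex}

\begin{ex}[Wave equation]
Let $\Omega\subset\R^d$ be bounded and smooth. Consider
$z_{tt}=\Delta z+v(t)\mathcal Gz_t$ with Dirichlet conditions, where
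$\mathcal G$ is any bounded linear operator on $L^2(\Omega)$. Let $(\phi_j)$ be
an orthonormal basis with $-\Delta\phi_j=\omega_j^2\phi_j$ and $\omega_j>0$.
Take $J=[-r,r]$ and $k=\sqrt r$ in Lemma \ref{l:trunc}. Weyl's law gives
$\rank F/\rank P\to0$ as $r\to\infty$, so \eqref{hs} yields
\[
\sigma(\lambda)\le\frac12\liminf_{r\to\infty}\
\frac{\lambda}{\#\{j:\omega_j\le r\}}\sum_{\omega_j\le r}\ip{\mathcal G\phi_j}{\phi_j},
\qquad\forall\lambda\in\R .
\]
For multiplication operators, this is the familiar bound by the mean damping
(compare \cite{CZ,Sj}). By Remark \ref{r:growth}, no bounded linear control
operator on the energy space has stabilizing gains of both signs.

On the whole space $\R^d$ we have $\Sigma=\R$, so Theorem \ref{t:con} applies
instead. For $d=3$, the free wave group on the energy space is equivalent to
translation on $L^2(\R;L^2(\mathbb S^2))$ \cite[Chapter IV]{LP}. Part 2 of
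Theorem \ref{t:rate} therefore applies as well. The resulting control operators
act on the whole state $(z,z_t)$, and we do not claim that they are local.
\end{ex}

\begin{ex}[Oscillators]
Let $A$ be the direct sum of the generators of planar rotations with angular
speeds $(\ln j)^\alpha$, $j\ge2$. It has compact resolvent for every
$\alpha>0$. If $\alpha>1$, the counting function is subexponential, so for each
$B\in\LH$ the stabilizing gains have one sign. If $\alpha\le1$, the injections
$j\mapsto2j$ and $j\mapsto2j+1$ have disjoint ranges and move each frequency by
a bounded amount. Thus (D1) holds, and both signs are stabilizing for a
suitable $B\in\LH$.
\end{ex}

\section{Conclusion}

For bilinear systems with isometric free motion, the necessary condition
\eqref{nec} can be supplemented by the sign condition of Corollary
\ref{c:main} exactly when the drift lacks the doubling property. For Lipschitz
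control operators, the stabilizing gains must share a sign only when $A=0$.
When all nonzero gains stabilize a bilinear system, its rate obeys
\eqref{bode}. For rates nondecreasing in $|\lambda|$, this bound is optimal up
to an absolute constant. For a general drift with the doubling property, our
linear construction covers only a bounded range of gains. We do not know
whether every such drift admits one bounded linear control operator for which
all nonzero gains are stabilizing.

\begin{thebibliography}{99}\small

\bibitem{AEO} K. Ammari, S. El Alaoui and M. Ouzahra, Feedback stabilization
of linear and bilinear unbounded systems in Banach space, arXiv:2006.00106.

\bibitem{BS} J. M. Ball and M. Slemrod, Feedback stabilization of distributed
semilinear control systems, \emph{Appl. Math. Optim.} 5 (1979), 169--179.

\bibitem{BW} J. Block and S. Weinberger, Aperiodic tilings, positive scalar
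curvature, and amenability of spaces, \emph{J. Amer. Math. Soc.} 5 (1992),
907--918.

\bibitem{Co} J. L. B. Cooper, One-parameter semigroups of isometric operators
in Hilbert space, \emph{Ann. of Math.} 48 (1947), 827--842.

\bibitem{CZ} S. Cox and E. Zuazua, The rate at which energy decays in a damped
string, \emph{Comm. Partial Differential Equations} 19 (1994), 213--243.

\bibitem{Cu} J. Cuntz, Simple $C^*$-algebras generated by isometries,
\emph{Comm. Math. Phys.} 57 (1977), 173--185.

\bibitem{EO} S. El Alaoui and M. Ouzahra, Exponential stability of linear
systems under a class of Desch--Schappacher perturbations, arXiv:2107.12195.

\bibitem{FZ} P. Freitas and E. Zuazua, Stability results for the wave equation
with indefinite damping, \emph{J. Differential Equations} 132 (1996),
338--352.

\bibitem{MV} Gain-independent exponential stability of contraction
$C_0$-semigroups under nonnegative Miyadera--Voigt damping, preprint,
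arXiv:2612.34724.

\bibitem{GGZ} F. Guo, K. Guo and C. Zhang, Lack of uniformly exponential
stabilization for isometric $C_0$-semigroups under compact perturbation of the
generators in Banach spaces, \emph{Proc. Amer. Math. Soc.} 135 (2007),
1881--1887; addendum, 137 (2009), 2809--2812.

\bibitem{Hal} P. R. Halmos, Commutators of operators, \emph{Amer. J. Math.} 74
(1952), 237--240.

\bibitem{Ha} A. Haraux, Une remarque sur la stabilisation de certains
syst\`emes du deuxi\`eme ordre en temps, \emph{Portugal. Math.} 46 (1989),
245--258.

\bibitem{LP} P. D. Lax and R. S. Phillips, \emph{Scattering Theory}, Academic
Press, 1967.

\bibitem{LLR} K. Liu, Z. Liu and B. Rao, Exponential stability of an abstract
nondissipative linear system, \emph{SIAM J. Control Optim.} 40 (2001),
149--165.

\bibitem{Nu} R. D. Nussbaum, Some remarks on a conjecture in parameter
adaptive control, \emph{Systems Control Lett.} 3 (1983), 243--246.

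\bibitem{Ou} M. Ouzahra, Necessary and sufficient conditions for exponential
stabilization of systems affine in controls, arXiv:1710.02847.

\bibitem{Ou26} M. Ouzahra, On asymptotic and finite-time stabilization of
bilinear systems, arXiv:2604.12065.

\bibitem{Ra} T. Ransford, \emph{Potential Theory in the Complex Plane},
Cambridge University Press, 1995.

\bibitem{SK} A. Scheinker and M. Krsti\'c, Minimum-seeking for CLFs: universal
semiglobally stabilizing feedback under unknown control directions,
\emph{IEEE Trans. Automat. Control} 58 (2013), 1107--1122.

\bibitem{Sj} J. Sj\"ostrand, Asymptotic distribution of eigenfrequencies for
damped wave equations, \emph{Publ. Res. Inst. Math. Sci.} 36 (2000), 573--611.

\end{thebibliography}
\end{document}
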